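# Near-Optimal Distributed Controllers of Low Order for Chains and Acyclic Graphs: Applications to Vehicle Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a chain of $M$ subsystems with independent disturbances, where each subsystem knows its own state and those of its predecessors without delay. The optimal linear quadratic controller is known explicitly, but it can have about $nM$ states, where $n$ is the plant order. Under stabilizability and observability, we construct a time-invariant controller with the same information pattern, a cost within a factor $1+\varepsilon$ of the optimum, and at most $np(1+\ln_+(M/p))$ states. Here $p=2+\lfloor\ln\kappa/\ln(1+\varepsilon)\rfloor$, and $\kappa$ bounds the factor by which the cost of regulating a tail of the chain grows when the actuators ahead of it are switched off. No decay rate enters the bound. On a general acyclic graph, $na_p(2+\ln M)$ states suffice, where $a_p$ is the largest size of a union of $p$ antichains. On every such graph with a common sink, some plants require $n(a_p/12-1)$ states, provided that $n\ge 12M^2$ and $\kappa\ge(1+\varepsilon)^2$. For heterogeneous truck platoons with uniform bounds on the parameters, the $M(M-1)$ states of the optimal formula can be replaced by $O(M\ln^2M/\varepsilon)$ states.

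## I. INTRODUCTION

A centralized linear quadratic regulator is a static gain. Once the information is distributed, the optimal controller needs memory, even if all local states are measured exactly. Each subsystem has to predict the states that it affects but cannot see. In a large system, these predictors can be much larger than the plant.

Platoons of heavy duty vehicles (HDVs) are a typical case. Khorsand, Alam and Gattami [1] derived the optimal controllers for two and three vehicles when each vehicle knows the states of those ahead. One of their goals was a controller of low order, and they left the $M$-vehicle problem for later work. Their construction keeps, for each vehicle, one predictor of all its followers. For $M$ trucks this amounts to $M(M-1)$ controller states for a plant with $2M-1$ states.

The exact problem is now well understood. The information pattern is partially nested, so linear controllers are optimal for Gaussian disturbances [2]. State-space solutions were found for two players in [3], for partially ordered sets in [4], and for graphs with delays in [5]. Related solutions cover output feedback [6] and the $H_\infty$ criterion [7]. In the worst case, these realizations grow with the product of the plant order and the number of players.

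Less is known about how many states are needed when a small loss is accepted. A priori error bounds for structured balanced truncation require block diagonal generalized Gramians [8]. The cost bounds in [9] concern centralized controllers and depend on the truncation error. Truncation in space or time is effective when the optimal responses decay uniformly in the size of the network [10], [11]. Platoons do not have such uniform decay [12].

The main contribution of this paper is to determine the worst-case order of near-optimal state-feedback controllers up to a logarithmic factor, for every delay-free acyclic information graph with a common sink. The upper bound holds on all acyclic graphs and is constructive. For a chain, it replaces the factor $M$ by about $\varepsilon^{-1}\ln\kappa\ln M$. For a general graph, the factor is governed by the Greene–Kleitman number $a_p$. The lower bound matches when $a_p\ge24$, $n\ge12M^2$ and $\kappa\ge(1+\varepsilon)^2$. We know of no earlier a priori bound that improves on the exact formula in this generality without a decay assumption.

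The construction moves from the last vehicle to the first. It carries one solution of a Riccati inequality along the chain and changes it by a matrix of low rank at each vehicle. Several ingredients are borrowed. The relation between rank and controller order is familiar from $H_\infty$ synthesis [13]. The low-rank step adapts the invariant subspace approach of [15], [16] to the Adamjan–Arov–Krein theorem [14]. Counting rare updates by a determinant is used in [17], and exponentially distributed thresholds are used in [18].

Section II states the problem. Section III treats chains, and Section IV treats general graphs and proves the lower bound. Section V applies the result to HDV platoons.

**Notation.** Inequalities between symmetric matrices are in the semidefinite order. We write $\Pi[v]=v^T\Pi v$, $a_+=\max(a,0)$ and $\ln_+a=(\ln a)_+$. A matrix is stable if its spectral radius is less than one, and a contraction if its spectral norm is at most one. An empty determinant equals one.

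## II. SYSTEM MODEL AND PROBLEM STATEMENT

### A. System Model

The subsystems are the $M$ nodes of a directed acyclic graph. We write $j\preceq i$ if $i=j$ or there is a path from $j$ to $i$, and then call $i$ *downstream* of $j$. This defines a partially ordered set $\mathcal P$. The $M$-vehicle chain is $1\prec2\prec\dots\prec M$.

A block matrix is *structured* if its block $(i,j)$ vanishes unless $j\preceq i$. Products and inverses of structured matrices are structured. The plant is

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n,$$

with $A$ and $B$ structured. The disturbances $w_j(t)$ have zero mean and covariance $W_j\ge0$, and are independent over $j$ and $t$.

### B. Performance Criteria

The cost is

$$J=\lim_{T\to\infty}\frac1T\,\mathbf E\sum_{t=0}^{T-1}\big(Q[x(t)]+R[u(t)]\big),\qquad Q\ge0,\quad R>0 .$$

We use two assumptions:

i) $(A_{jj},B_{jj})$ is stabilizable for every $j$;

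ii) $(Q,A)$ is observable.

Let $A^j,B^j,Q^j,R^j$ be the submatrices that belong to the subsystems downstream of $j$. We call these data *problem $j$*. Problem $j$ is stabilizable and observable, so its Riccati equation has a stabilizing solution $X^j>0$. When $u_i$ may depend on the histories of all $x_j$ with $j\preceq i$, the optimal cost is [1], [4], [5]

$$J^*=\sum_{j=1}^M\mathbf{Tr}(X^j_{jj}W_j),$$

where $X^j_{jj}$ is the diagonal block belonging to $x_j$.

Let $X>0$ be the stabilizing Riccati solution for the full data $(A,B,Q,R)$. Let $X_{[j]}$ be its principal submatrix on the subsystems downstream of $j$. Problem $j$ has fewer inputs available, so $X_{[j]}\le X^j$. Throughout, $\kappa\ge1$ is any number such that

$$X^j\le\kappa X_{[j]}\quad\text{for all }j. \tag{1}$$

### C. Problem Formulation

A controller

$$\eta(t+1)=A_K\eta(t)+B_Kx(t),\qquad u(t)=C_K\eta(t)+D_Kx(t)$$

is *admissible* if its transfer matrix is structured and the closed loop is stable. Its *order* is the dimension of $\eta$. As in [4], a state that is used by several subsystems is counted once.

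Given $\varepsilon>0$, we ask for the least order of an admissible controller with $J\le(1+\varepsilon)J^*$. The answer is expressed through

$$\gamma=\ln(1+\varepsilon),\qquad p=2+\Big\lfloor\frac{\ln\kappa}{\gamma}\Big\rfloor .$$

## III. $M$-VEHICLE CHAIN

### A. Main Result

**Theorem 1.** *Assume that $\mathcal P$ is a chain and that* i), ii) *and* (1) *hold. Then, for every $\varepsilon>0$, there is an admissible controller of order at most*

$$np\,\Big(1+\ln_+\frac Mp\Big)$$

*such that $J\le(1+\varepsilon)J^*$ for every choice of $W_1,\dots,W_M$. Its four state-space matrices are structured.*

The proof needs three lemmas. They concern a single stabilizable problem $(A,B,Q,R)$ with $Q>0$, state dimension $N$ and Riccati solution $X$. No structure is involved.

A *generator of size $r\ge0$* is a triple $(F,E,U)$, with $F\in\mathbb R^{r\times r}$ stable, such that

$$EF=AE+BU,\qquad F^TF+E^TQE+U^TRU\le I. \tag{2}$$

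For every $\xi\in\mathbb R^r$, the sequences $x(t)=EF^t\xi$ and $u(t)=UF^t\xi$ then form a trajectory of the undisturbed plant, and

$$\sum_{t\ge0}\big(Q[x(t)]+R[u(t)]\big)\le|\xi|^2. \tag{3}$$

We call $EE^T$ the *Gramian* of the generator. Define

$$\mathcal A=\begin{bmatrix}A\\Q^{1/2}\end{bmatrix},\qquad S(Y)=\begin{bmatrix}Y+BR^{-1}B^T&0\\0&I\end{bmatrix}-\mathcal AY\mathcal A^T,$$

and call a matrix $Y\ge0$ *feasible* if $S(Y)\ge0$. With

$$\mathcal L(E)=\begin{bmatrix}E&-BR^{-1/2}&0\\0&0&I\end{bmatrix},\qquad \Gamma=\begin{bmatrix}F\\R^{1/2}U\\Q^{1/2}E\end{bmatrix},$$

condition (2) says that $\mathcal L(E)\Gamma=\mathcal AE$ and that $\Gamma$ is a contraction. Moreover,

$$S(EE^T)=\mathcal L(E)\mathcal L(E)^T-\mathcal AE(\mathcal AE)^T. \tag{4}$$

**Lemma 1.** *The Gramian $Y$ of any generator is feasible and satisfies $Y\le X^{-1}$. The matrix $X^{-1}$ is feasible, and $S(cX^{-1})>0$ for $0<c<1$.*

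*Proof.* By (4), $S(Y)=\mathcal L(E)(I-\Gamma\Gamma^T)\mathcal L(E)^T\ge0$. By (3) and the optimality of $X$, we have $E^TXE\le I$, which is equivalent to $Y\le X^{-1}$.

Let $u=-Kx$ be the optimal feedback, and let $0<c\le1$. Take

$$E=\sqrt c\,X^{-1/2},\qquad U=-KE,\qquad F=X^{1/2}(A-BK)X^{-1/2}.$$

Then $EF=AE+BU$, and the Riccati equation gives

$$I-\Gamma^T\Gamma=(1-c)X^{-1/2}(Q+K^TRK)X^{-1/2}.$$

So this is a generator with Gramian $cX^{-1}$. If $c<1$, then $\|\Gamma\|<1$. Since $\mathcal L(E)$ has full row rank, $S(cX^{-1})>0$. ∎

The next lemma shows that a feasible increment of rank $k$ can be realized with $k$ new states, without changing the old ones.

**Lemma 2.** *Let $(F,E,U)$ be a generator. Let $e$ have full column rank, and suppose that $EE^T+ee^T$ is feasible. Then there is a generator of the form*

$$F'=\begin{bmatrix}F&*\\0&*\end{bmatrix},\qquad E'=\begin{bmatrix}E&e\end{bmatrix},\qquad U'=\begin{bmatrix}U&*\end{bmatrix}. \tag{5}$$

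*Proof.* We use Parrott's theorem [19]: if $\begin{bmatrix}a&b\end{bmatrix}$ and $\begin{bmatrix}a\\c\end{bmatrix}$ are contractions, then $\begin{bmatrix}a&b\\c&d\end{bmatrix}$ is a contraction for some $d$.

Put $\mathcal L=\mathcal L(E')$, and let $P$ be the orthogonal projection onto the range of $\mathcal L^T$. By (4) and feasibility, $\mathcal AE'(\mathcal AE')^T\le\mathcal L\mathcal L^T$. Hence $\Gamma_0=\mathcal L^\dagger\mathcal AE'$ is a contraction, where $\dagger$ denotes the pseudoinverse. Also, $\mathcal L\Gamma'=\mathcal AE'$ holds if and only if $P\Gamma'=\Gamma_0$.

The form (5) prescribes the first block column of $\Gamma'$ as

$$\Gamma_1=\begin{bmatrix}F^T&0&(R^{1/2}U)^T&(Q^{1/2}E)^T\end{bmatrix}^T .$$

This is a contraction with $\mathcal L\Gamma_1=\mathcal AE$, so $P\Gamma_1$ equals the first block column of $\Gamma_0$. Split the rows of $\Gamma'$ according to $P$ and $I-P$. One block row and one block column are now prescribed. Both are contractions, and they agree on their common block. Parrott's theorem completes them to a contraction $\Gamma'$, which defines $F'$ and $U'$ satisfying (2) and (5).

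It remains to prove stability. The matrix $F'$ is a contraction. Suppose that $F'\xi=\lambda\xi$ with $|\lambda|=1$ and $\xi=(\xi_1,\xi_2)$. Then (2) and $Q>0$ give $E'\xi=0$. Since $F'$ is a contraction, we also have $F'^T\xi=\bar\lambda\xi$. The first block of this equation is $F^T\xi_1=\bar\lambda\xi_1$, so $\xi_1=0$. Hence $e\xi_2=0$, and $\xi=0$. ∎

The third lemma is the central step. It moves from one feasible matrix to a feasible matrix above a second one, using the least rank that the inertia of their difference allows.

**Lemma 3.** *Let $Y$ be feasible and $S(\bar Y)>0$. Suppose that $\bar Y-Y$ is nonsingular and has $k$ positive eigenvalues. Then there is $\Pi\ge0$ of rank $k$ such that $Y+\Pi$ is feasible and $Y+\Pi\ge\bar Y$.*

*Proof.* See the Appendix. ∎

### B. Controller Derivation

We first assume $Q>0$. For later use, Steps 1–3 are carried out for an arbitrary chain $j_1\prec\dots\prec j_m$ in an arbitrary $\mathcal P$.

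Write $X_s=X^{j_s}$, and let $N_s$ be its dimension. Put $N_{m+1}=0$ and $\nu_s=N_s-N_{s+1}$. Let $X_s'$ be the principal submatrix of $X_s$ on the states of problem $j_{s+1}$. The matrices $X_m'$ and $X_{m+1}$ are empty.

**Step 1: The recursion.** For $s=m,\dots,1$, we construct a generator $(F_s,E_s,U_s)$ for problem $j_s$ whose Gramian satisfies

$$Y_s\ge e^{-\gamma}X_s^{-1}. \tag{6}$$

The recursion starts from the generator of size zero.

Suppose that generator $s+1$ is given. Pad $E_{s+1}$ and $U_{s+1}$ with zero rows for the new states and inputs. Since $A$ and $B$ are structured, the result is a generator for problem $j_s$. By Lemma 1, its Gramian $Y^\circ$ is feasible and $Y^\circ\le X_s^{-1}$.

The matrix $X_sY^\circ$ has $\nu_s$ zero eigenvalues. Its other eigenvalues are those of $X_s'Y_{s+1}$. Write them as $e^{-\lambda_i}$, where $\lambda_i\ge0$ and $1\le i\le N_{s+1}$. Define

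$$k_s(\theta)=\#\{i:\lambda_i>\theta\},\qquad g_s(\theta)=\sum_i(\lambda_i-\theta)_+ .$$

Choose a threshold $\theta_s\in[0,\gamma]$ that is either zero or different from all $\lambda_i$.

- If $\theta_s=0$, set $Y_s=X_s^{-1}$.
- If $\theta_s>0$, apply Lemma 3 to $Y^\circ$ and $e^{-\theta_s}X_s^{-1}$, and set $Y_s=Y^\circ+\Pi$.

In both cases $Y_s$ is feasible, and

$$Y_s\ge Y^\circ,\qquad Y_s\ge e^{-\theta_s}X_s^{-1},\qquad \operatorname{rank}(Y_s-Y^\circ)=\nu_s+k_s(\theta_s). \tag{7}$$

Lemma 2 now extends generator $s+1$ to a generator $s$ with Gramian $Y_s$. The final generator has size

$$r=N_1+\sum_{s=1}^mk_s(\theta_s)\le nm. \tag{8}$$

**Step 2: A determinant bound.** Put $\phi_s=-\ln\det(X_sY_s)$ and $\phi_{m+1}=0$. By Lemma 1, $\phi_s\ge0$. The definition of the $\lambda_i$ gives

$$\sum_i\lambda_i=\phi_{s+1}+\ln\det X_{s+1}-\ln\det X_s' .$$

By (7) and Weyl's monotonicity theorem, each ordered eigenvalue of $X_sY_s$ is at least the corresponding eigenvalue of $X_sY^\circ$. It is also at least $e^{-\theta_s}$. Therefore

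$$\phi_s\le\nu_s\theta_s+\sum_i\min(\lambda_i,\theta_s)\le\nu_s\gamma+\sum_i\lambda_i-g_s(\theta_s).$$

Summing over $s$ yields

$$\sum_sg_s(\theta_s)\le n\gamma+\Lambda,\qquad \Lambda:=\sum_{s=1}^m\ln\frac{\det X_s}{\det X_s'}-\ln\det X_1 . \tag{9}$$

The quotient $\det X_s/\det X_s'$ is the determinant of a Schur complement of size $\nu_s$. Schur complements are monotone, so (1) gives

$$\frac{\det X_s}{\det X_s'}\le\kappa^{\nu_s}\frac{\det X_{[j_s]}}{\det X_{[j_{s+1}]}},$$

where the last denominator is one for $s=m$. The right-hand sides telescope, and $X_{[j_1]}\le X_1$. Hence $\Lambda\le n\ln\kappa$, and

$$\sum_sg_s(\theta_s)\le n(\gamma+\ln\kappa)\le np\gamma. \tag{10}$$

This holds for every choice of thresholds.

**Step 3: The thresholds.** If $m\le p$, take all thresholds equal to zero and use (8). Otherwise let $\alpha=\ln(m/p)>0$. We claim that at each step there is an allowed threshold with

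$$k_s(\theta_s)\le\frac\alpha\gamma\,g_s(\theta_s)+ne^{-\alpha}. \tag{11}$$

To see this, draw $\theta\in[0,\gamma]$ with distribution function

$$f(a)=\min\{1,e^{-\alpha(1-a/\gamma)}\},\qquad a\ge0 .$$

The only atom is at zero, so $\theta$ is allowed with probability one. Since $f'\le(\alpha/\gamma)f$ almost everywhere, every $\lambda\ge0$ satisfies

$$\Pr(\theta<\lambda)\le f(\lambda)\le e^{-\alpha}+\frac\alpha\gamma\int_0^\lambda f(a)\,da=e^{-\alpha}+\frac\alpha\gamma\,\mathbf E(\lambda-\theta)_+ .$$

Summing over the $\lambda_i$ shows that (11) holds in expectation. It therefore holds for some allowed value.

Combining (8), (10) and (11), we obtain

$$r\le n+np\alpha+nme^{-\alpha}=n+np\Big(1+\ln\frac mp\Big)\qquad(m>p). \tag{12}$$

**Step 4: The controller.** Partition $\mathcal P$ into chains and apply Steps 1–3 to each of them. Let $F$ be the direct sum of the final matrices $F_1$. Let $E$ and $U$ consist of the corresponding matrices $E_1$ and $U_1$, padded with zero rows and placed side by side. Then $F$ is stable and $EF=AE+BU$.

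Assign the generator states added at step $s$ to subsystem $j_s$. By (5), these states drive only generator states downstream of $j_s$. Their columns in $E$ and $U$ are also supported downstream of $j_s$. Thus $F$, $E$ and $U$ are structured.

For $j=j_s$, let $H_j$ be the block column of $E_s^TY_s^{-1}$ belonging to $x_j$, padded with zeros outside generator $s$. The matrix $H=[H_1\ \cdots\ H_M]$ is structured and satisfies $EH=I$. By (6),

$$H_j^TH_j=(Y_s^{-1})_{jj}\le(1+\varepsilon)X^j_{jj}. \tag{13}$$

The diagonal blocks of $EH=I$ give $E_{jj}H_{jj}=I$. Let the columns of $V_j$ be a basis of $\ker E_{jj}$, and put

$$V=(I-HE)\operatorname{diag}(V_1,\dots,V_M).$$

When its columns are grouped by subsystem, $[H\ V]$ is structured and has the invertible diagonal blocks $[H_{jj}\ V_j]$. Since $E[H\ V]=[I\ 0]$, its inverse has the form $\begin{bmatrix}E\\D\end{bmatrix}$ with $D$ structured. The controller is

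$$\begin{aligned}\eta(t+1)&=DF\big(Hx(t)+V\eta(t)\big),\\ u(t)&=U\big(Hx(t)+V\eta(t)\big).\end{aligned} \tag{14}$$

Its matrices are structured, and its order is the sum of the generator sizes minus $n$.

Use $\xi=Hx+V\eta$ as the closed-loop state. Then $x=E\xi$ and $x(t+1)=EF\xi(t)+w(t)$. Since $HE+VD=I$,

$$\xi(t+1)=F\xi(t)+Hw(t).$$

Thus the closed loop is stable. The response to $w_{j_s}$ stays inside generator $s$ of its own chain, where (3) applies. Independence of the disturbances and (13) give

$$J\le\sum_j\mathbf{Tr}(H_j^TH_jW_j)\le(1+\varepsilon)J^* .$$

If $\mathcal P$ is a single chain, (8) and (12) give the order stated in Theorem 1.

**Step 5: Singular $Q$.** The derivation uses $p$ only through the inequality $p\ge1+\ln\kappa/\gamma$, which holds strictly. Replace $Q$ by $Q+\mu I$. The stabilizing Riccati solutions are continuous in $\mu\ge0$ and positive definite at $\mu=0$. We can therefore choose $\varepsilon'<\varepsilon$ and $\mu>0$ so that the inequality still holds for the perturbed problem with accuracy $\varepsilon'$, and so that $(1+\varepsilon')X^j(\mu)\le(1+\varepsilon)X^j$ for all $j$. The controller for the perturbed problem then has the required order and cost for the original one. This completes the proof of Theorem 1. ∎

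### C. Discussion

On a chain, the order of (14) is $\sum_sk_s(\theta_s)\le\sum_sN_{s+1}$. The latter sum is the order of the optimal formulas in [1], [4], so the construction never uses more states than they do. With all thresholds equal to zero, it attains $J^*$.

The saving comes from the upper right block of $F'$ in (5). A vehicle need not follow the effect of its disturbance until it has died out. It can pass that effect to states that later vehicles already maintain.

The synthesis uses Riccati equations, eigenvalue problems and Parrott completions, for which explicit formulas are given in [20]. A threshold satisfying (11) can be found at zero or just above one of the $\lambda_i$.

For a chain, the bound can also be read from the optimal cost. Let $W=\operatorname{diag}(W_j)>0$. In (9), the Schur complement at vehicle $j$ is at most $X^j_{jj}$, and $X_1=X$. The inequality of arithmetic and geometric means then gives

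$$\Lambda\le n\ln\frac{J^*}{n\det(XW)^{1/n}} .$$

So the quotient on the right may replace $\kappa$ in Theorem 1. If $Q\ge I$ and $W=I$, it is at most $J^*/n$, the optimal cost per state.

## IV. GENERAL ACYCLIC GRAPHS

An *antichain* is a set of subsystems of which none is downstream of another. Let $a_k$ be the largest size of a union of $k$ antichains in $\mathcal P$. Let $h$ be the number of elements in a longest chain. A *common sink* is a subsystem that is downstream of all subsystems.

### A. Main Result

**Theorem 2.** *Assume that* i), ii) *and* (1) *hold. Then, for every $\mathcal P$ and every $\varepsilon>0$, there is an admissible controller with structured state-space matrices and order at most*

$$n\,a_p\Big(2+\ln_+\frac hp\Big)$$

*such that $J\le(1+\varepsilon)J^*$ for every choice of $W_1,\dots,W_M$.*

**Theorem 3.** *Assume that $\mathcal P$ has a common sink, $\varepsilon>0$, $\kappa\ge(1+\varepsilon)^2$ and $n\ge12M^2$. Then there are a plant of order $n$, weights and covariances satisfying* i), ii) *and* (1)*, such that every admissible controller with $J\le(1+\varepsilon)J^*$ has order at least*

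$$n\Big(\frac{a_p}{12}-1\Big).$$

*In this plant, $A$ couples only neighbors in the graph, and $B$, $Q$ and $R$ are block diagonal.*

### B. Controller Derivation

The Greene–Kleitman theorem [21] states that $a_p$ is the minimum of $\sum_C\min(|C|,p)$ over all partitions of $\mathcal P$ into chains $C$. Use a minimizing partition in Step 4. By (8) and (12), the generator of chain $C$ has size at most

$$n\min(|C|,p)\Big(2+\ln_+\frac hp\Big).$$

Summing over $C$ and applying Step 5 proves Theorem 2. ∎

### C. Derivation of the Lower Bound

We build a plant with one long delay line, which many subsystems must reproduce separately.

**The plant.** Put

$$\beta=(1+\varepsilon)^2-1,\qquad q=\Big\lfloor\frac{\ln\kappa}{2\gamma}\Big\rfloor\ge1 .$$

Then $(1+\beta)^q\le\kappa$ and $q\le p\le2q+3\le5q$. Let $\mathcal U$ be a union of $q$ antichains with $|\mathcal U|=a_q$. Keeping the $q$ largest of $p$ disjoint antichains shows that $a_q\ge(q/p)a_p\ge a_p/5$.

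For $j\in\mathcal U$, let the *level* $\ell(j)\in\{1,\dots,q\}$ be the number of elements in a longest chain of $\mathcal U$ that starts at $j$ and runs downstream. Such a chain contains one element of each level $\ell(j),\dots,1$. Every element of $\mathcal U$ strictly downstream of $j$ has level less than $\ell(j)$.

Each $j\in\mathcal U$ has a scalar input $u_j$ and a scalar disturbance $\omega_j$ of variance $(1+\beta)^{\ell(j)}$. Choose a path from $j$ to the sink, and repeat the sink until the list has $M$ nodes. Along this list, lay two shift registers with one scalar cell per entry. One is fed by $\omega_j$ and the other by $u_j$. Their last cells lie at the sink and hold $\omega_j(t-M)$ and $u_j(t-M)$.

At the sink, feed the sum of the last disturbance cells into a further register of $L$ cells. Its last cell holds

$$y(t)=\sum_{j\in\mathcal U}\omega_j(t-M-L).$$

Give each subsystem outside $\mathcal U$ one isolated state with zero dynamics and one input without effect. There are no other disturbances. At most $2M^2$ states lie outside the long register, so we can choose $L\ge n-2M^2\ge5n/6$ to make the plant order exactly $n$.

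Define positive numbers $c_l$ by $c_l^2=\beta(1+\beta)^{-l}$ for $1\le l\le q$ and $c_{q+1}^2=(1+\beta)^{-q}$. Then

$$\sum_{l>k}c_l^2=(1+\beta)^{-k},\qquad 0\le k\le q. \tag{15}$$

The stage cost is $|z|^2+\mu(|x|^2+|u|^2)$, where $\mu>0$ is small and

$$z_l(t)=c_ly(t)+\sum_{i\in\mathcal U:\ \ell(i)=l}u_i(t-M),\qquad 1\le l\le q+1 .$$

The vector $z$ depends only on the state of the sink. Since $A$ is nilpotent and $Q>0$, assumptions i) and ii) hold.

**Verification of (1).** Consider the undisturbed plant with initial state $x_0$. The input affects neither $y$ nor the values $z(t)$ for $t<M$. The zero input has cost

$$\sum_{t<M}|z(t)|^2+\sum_{t\ge M}y(t)^2+\mu\sum_{t\ge0}|A^tx_0|^2 .$$

For any input, the free and forced responses occupy different cells at each time, and $z_{q+1}=c_{q+1}y$. Hence any input costs at least

$$\sum_{t<M}|z(t)|^2+(1+\beta)^{-q}\sum_{t\ge M}y(t)^2+\mu\sum_{t\ge0}|A^tx_0|^2 .$$

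The zero input is available in every problem $j$. It follows that $X^j\le(1+\beta)^qX_{[j]}\le\kappa X_{[j]}$.

**The optimal cost.** For each $j\in\mathcal U$, take a longest downstream chain in $\mathcal U$. Let its element of level $l$ contribute $-c_l\omega_j(t-L)$ to its input. This cancels the effect of $\omega_j$ on $z_1,\dots,z_{\ell(j)}$. By (15), the remaining cost due to $\omega_j$ is $1+O(\mu)$, so $J^*\le a_q+O(\mu)$. Since $\beta/2>\varepsilon$, we can fix $\mu$ so small that

$$(1+\varepsilon)J^*\le(1+\beta/2)\,a_q. \tag{16}$$

**The order.** Take an admissible controller of order $r_K$ with $J\le(1+\varepsilon)J^*$. Its closed-loop transfer matrix from disturbances to inputs is structured and strictly proper. Hence no input can alter the response of $z_l$ to $\omega_j$ when $l>\ell(j)$. Only $u_j$ can alter it when $l=\ell(j)$.

Let $\psi_j(t)$ be the impulse response from $\omega_j$ to $u_j$, divided by $-c_{\ell(j)}$. Put

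$$\rho_j=\sum_{t\ge1}\big(\psi_j(t)-\mathbf 1_{\{t=L\}}\big)^2 .$$

Then $J\ge\sum_{j\in\mathcal U}(1+\beta\rho_j)$, and (16) gives $\sum_j\rho_j\le a_q/2$.

Consider the Hankel matrix $\mathcal H_j=[\psi_j(a+b-1)]_{a,b=1}^L$. Its squared Frobenius distance from the antidiagonal permutation matrix is at most $L\rho_j$. A matrix of rank $k$ has squared Frobenius distance at least $L-k$ from any $L\times L$ orthogonal matrix. Thus $\operatorname{rank}\mathcal H_j\ge L(1-\rho_j)$.

Now form the block Hankel matrix, with $L$ block rows and columns, of the map from $(\omega_j)_{j\in\mathcal U}$ to $(u_j)_{j\in\mathcal U}$. Its rank is at most the closed-loop order $n+r_K$. Group its rows and columns by subsystem, in an order compatible with $\preceq$. It becomes block triangular, and its diagonal blocks are nonzero multiples of the $\mathcal H_j$. Therefore

$$n+r_K\ge\sum_{j\in\mathcal U}L(1-\rho_j)\ge\frac{La_q}2\ge\frac{na_p}{12}.$$

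This proves Theorem 3. ∎

### D. Discussion

Under the hypotheses of Theorem 3, and for $a_p\ge24$, the worst-case order lies between $na_p/24$ and $na_p(2+\ln_+(h/p))$.

The number $a_p$ separates graphs that the exact formula treats alike. For a chain, $a_p=\min(p,M)$, so the factor $p$ in Theorem 1 is necessary. For $b$ platoons that merge into a last subsystem, $a_p\le bp$. For a star, in which $M-1$ mutually uninformed subsystems feed one sink, $a_p=M$. On a star, accepting a loss saves at most a constant factor in the worst case.

## V. APPLICATION TO HDV PLATOONS

The linearized platoon of [1] has states $x_1=v_1$ and $x_i=(d_i,v_i)$ for $2\le i\le M$, where $d_i$ and $v_i$ are spacing and velocity deviations. Apart from the disturbances,

$$\begin{aligned}v_1(t+1)&=\Theta_1v_1(t)+k_{u_1}u_1(t),\\ d_i(t+1)&=d_i(t)+v_{i-1}(t)-v_i(t),\\ v_i(t+1)&=\delta_id_i(t)+\Theta_iv_i(t)+k_{u_i}u_i(t).\end{aligned}$$

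The coefficient $\delta_i$ describes the aerodynamic coupling. With time gap $\tau$ and nonnegative weights, the stage cost is

$$\sum_{i=1}^M\big(w_i^vv_i^2+w_i^uu_i^2\big)+\sum_{i=2}^M\big(w_i^\tau(d_i-\tau v_i)^2+w_i^{\Delta v}(v_{i-1}-v_i)^2+w_i^dd_i^2\big).$$

**Corollary 1.** *Assume that all coefficients, all weights and $\tau$ are at most $c$ in absolute value. Assume also that $|k_{u_i}|$, $w_i^u$, $w_i^d$ and $w_1^v$ are at least $1/c$. Then, for $M\ge2$ and $0<\varepsilon\le1$, there is an admissible controller with $J\le(1+\varepsilon)J^*$ and order at most $CM\ln^2M/\varepsilon$, where $C$ depends only on $c$.*

*Proof.* Local feedback with bounded gains gives $v_1(t+1)=0$ and $v_i(t+1)=d_i(t)-v_i(t)$. With $y_i=d_i-v_i$, the closed loop becomes

$$y_i(t+1)=v_{i-1}(t),\qquad v_i(t+1)=y_i(t).$$

This is a shift register of length $2M-1$. Vehicles ahead of the first nonzero state apply no input. Hence i) holds, and $X^j\le C_1MI$ for all $j$, with $C_1$ depending only on $c$.

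For any input,

$$v_i(0)=v_1(0)-\sum_{l=2}^i\big(d_l(1)-d_l(0)\big).$$

By the Cauchy–Schwarz inequality, the first two stage costs sum to at least $|x(0)|^2/(3cM^2)$. Hence ii) holds and $X\ge I/(3cM^2)$.

We may thus take $\kappa=3cC_1M^3$, which gives $p=O(\ln M/\varepsilon)$. Theorem 1 with $n=2M-1$ completes the proof. ∎

This platoon has no decay rate that is uniform in $M$. The sum of the spacings changes by $v_1-v_M$ in each step. Starting from $d_i=1$ and $v_i=0$, a bound $|x(t)|\le b\sigma^t|x(0)|$ with $\sigma<1$ would require $\sqrt2\,b/(1-\sigma)\ge\sqrt{M-1}$. Corollary 1 therefore covers a case in which the uniform stabilizability assumed in [10] fails.

## VI. CONCLUSIONS

For delay-free state feedback with independent disturbances, under assumptions i) and ii), the order needed for near-optimal distributed control is governed by the plant order times the Greene–Kleitman number $a_p$ of the information graph. On a chain, the number of vehicles and the ratio $\kappa$ enter only through logarithms. For the HDV model of [1] with uniformly bounded parameters, an average of $O(\ln^2M/\varepsilon)$ states per vehicle is enough.

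We have not determined whether the factor $\ln_+(h/p)$ can be removed. The lower bound uses one large subsystem, so it does not show that Corollary 1 is sharp for trucks. Output feedback and communication delays are not covered.

## VII. APPENDIX

*Proof of Lemma 3.* Put $\Delta=\bar Y-Y$. For $y=(y_1,y_2)\in\mathbb R^N\times\mathbb R^N$, let $a(y)=\mathcal A^Ty$ and $b(y)=y_1$. Every symmetric matrix $\Pi$ satisfies

$$S(Y+\Pi)[y]=S(Y)[y]+\Pi[b(y)]-\Pi[a(y)]. \tag{17}$$

Factor $S(Y)=G^TG$, where $G$ has full row rank $g$. On $\mathbb R^N\times\mathbb R^N\times\mathbb R^g$, consider the quadratic form

$$\Omega(a,b,c)=\Delta[b]-\Delta[a]+|c|^2 .$$

It is nondegenerate and has $k+(N-k)+g=N+g$ positive eigenvalues. By (17),

$$\Omega\big(a(y),b(y),Gy\big)=S(\bar Y)[y]>0\qquad\text{for }y\ne0 .$$

These triples therefore form a subspace on which $\Omega$ is positive definite. Add to it a maximal positive definite subspace of its $\Omega$-orthogonal complement. The result is a positive definite subspace $\mathcal M$ of dimension $N+g$.

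Since $G$ is onto, the projection of $\mathcal M$ to the third component is onto. Hence $\{(a,b):(a,b,0)\in\mathcal M\}$ has dimension $N$. Write this space as $\{(P_av,P_bv):v\in\mathbb R^N\}$. Positivity gives

$$P_b^T\Delta P_b-P_a^T\Delta P_a>0. \tag{18}$$

In particular, $P_bv=\lambda P_av$ has no nonzero complex solution when $|\lambda|=1$. The pencil $P_b-\lambda P_a$ is thus regular and has no eigenvalue on the unit circle. Separate its eigenvalues inside the circle from those outside, including infinity. This gives an invertible real matrix $[T_1\ T_2]$ and stable matrices $\Psi_1,\Psi_2$ with

$$P_bT_1=P_aT_1\Psi_1,\qquad P_aT_2=P_bT_2\Psi_2 .$$

Put $Z=P_aT_1$, $\Delta_1=Z^T\Delta Z$ and $\Delta_2=(P_bT_2)^T\Delta P_bT_2$. By (18),

$$\Psi_1^T\Delta_1\Psi_1-\Delta_1>0,\qquad \Delta_2-\Psi_2^T\Delta_2\Psi_2>0 .$$

Stability implies $\Delta_1<0$ and $\Delta_2>0$. So $T_1$ has at most $N-k$ columns and $T_2$ has at most $k$. Together they have $N$ columns, so both counts are attained.

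Define

$$\Pi=\Delta-\Delta Z\Delta_1^{-1}Z^T\Delta,\qquad\text{so that}\qquad \Pi[a]=\max_v\Delta[a+Zv].$$

Taking $v=0$ shows that $\Pi\ge\Delta$, that is, $Y+\Pi\ge\bar Y$. We have $\Pi Z=0$. On the $\Delta$-orthogonal complement of the range of $Z$, the form $\Pi$ agrees with $\Delta$. This complement has dimension $k$, and $\Delta$ is positive definite on it. Hence $\Pi\ge0$ and $\operatorname{rank}\Pi=k$.

Finally, for all $y$ and $v$, the triple $\big(a(y)+Zv,\ b(y)+Z\Psi_1v,\ Gy\big)$ lies in $\mathcal M$. Therefore

$$\Delta[a(y)+Zv]\le\Delta[b(y)+Z\Psi_1v]+|Gy|^2\le\Pi[b(y)]+S(Y)[y].$$

Maximizing the left side over $v$ and using (17) gives $S(Y+\Pi)\ge0$. ∎
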